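\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}_p}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Power Graph Normalization:\\ Scalar Dynamics with Semidefinite Guarantees for MWIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one change to Graph Normalization (GN), raising each normalized value to a power $p<1$,
gives it the worst-case exponent of semidefinite rounding for the Maximum Weight Independent Set (MWIS) problem.
The resulting dynamics is deterministic and differentiable, and it stores one number per vertex.
Consider a $k$-colorable, or merely vector $k$-colorable, graph of maximum degree $d$ and total weight $W$,
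and take $p$ slightly above $1-1/k$.
From almost every start in $[1/2,1]^n$, the dynamics converges to a state that rounds to an independent set of weight
$\Omega\big(W/(k\,d^{1-2/k}\log d)\big)$.
This is the exponent of Karger, Motwani and Sudan, and it is optimal for vector $k$-colorable graphs.
To our knowledge, no scalar dynamics was known to beat the greedy bound $W/d$ by a power of $d$ on these graphs.
For fixed $k$, small random perturbations make the number of iterations polynomial.
We thereby color $3$-colorable graphs with $\tilde O(n^{1/4})$ colors without semidefinite programming,
where the best previous bound was $\tilde O(n^{4/11})$.
On arbitrary graphs, for fixed $c\le1/2$, reweighted runs either find weight $\tilde\Omega(W/d^{1-2c})$
or show that the optimum is below $cW$.
\end{abstract}

\section{Introduction}
The Maximum Weight Independent Set (MWIS) problem asks for a heaviest set of pairwise non-adjacent vertices of a graph.
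Many heuristics attach one number to each vertex and let neighbors compete until a solution emerges.
Examples are the replicator dynamics on the Motzkin--Straus program \cite{ms,bomze} and its annealed versions \cite{annealed}.
A recent one is the Graph Normalization (GN) of Guigues \cite{gn20,gn},
which divides each value by a sum over its closed neighborhood.
GN is differentiable, increases the relaxed MWIS objective, and performs well on large benchmarks.
However, its monotonicity only guarantees the greedy bound, of order $W/d$,
on a graph of total weight $W$ and maximum degree $d$.

Little more is known for related local methods.
Glauber dynamics gains a factor $\log d$ on triangle-free and other locally sparse graphs \cite{lsd,dt}.
For the Metropolis process and simulated annealing there are strong worst-case lower bounds \cite{cmrw}.

Semidefinite programming (SDP) gains a power of $d$.
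Karger, Motwani and Sudan \cite{kms} find an independent set of size $\tilde\Omega(n/d^{1-2/k})$
in any vector $k$-colorable graph on $n$ vertices, where the tilde hides logarithms.
Feige, Langberg and Schechtman \cite{fls} proved this exponent optimal for that class.
The method extends to graphs that only contain a large independent set \cite{ak,halperin}.
It first computes a vector for each vertex and then rounds a Gaussian projection.
First-order solvers and graph neural networks can compute the vectors \cite{arorakale,yau}, but they keep both stages.
Algorithms that avoid the vectors have been much weaker.
For $3$-colorable graphs they use $O(n^{1/2})$ \cite{wigderson}, $\tilde O(n^{3/8})$ \cite{blum}
and $\tilde O(n^{4/11})$ colors \cite{kt12}, against $\tilde O(n^{1/4})$ in \cite{kms}.

In this paper, we show that a scalar dynamics attains the semidefinite exponent. On an unweighted graph it is
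\[
x_i\ \leftarrow\ \Big(\frac{x_i}{x_i+\sum_{j\in N(i)}x_j}\Big)^{p},\qquad \tfrac12<p<1 .
\]
Two facts drive the proof. First, a suitable mass never decreases, and it starts at order $W/d^{2p-1}$ or more.
Second, if $p>1-1/k$, the mere existence of a vector $k$-coloring makes every diffuse state unstable.
A stable state must therefore concentrate part of its mass on an independent set.
The coloring is used only in the analysis and is never computed.
The same idea gives a guarantee for the $\gamma$-pursuit heuristic of \cite{gn} in an idealized slow limit.

\section{Power Graph Normalization: Definition and Basic Properties}

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, adjacency matrix $A$, neighborhoods $N(i)$ and weights $w>0$.
We write $z(U):=\sum_{i\in U}z_i$, $W:=w(V)$ and $v:=\sqrt w$.
Powers, logarithms, $\odot$ and $\oslash$ act componentwise.
Let $d\le n$ be any upper bound on the largest eigenvalue of $A$, for instance the maximum degree.
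We keep the same $d$ when passing to induced subgraphs.
Except in Section~\ref{sec:pursuit}, we fix $\gamma\in[1,2]$ and put
\[
B:=I+\gamma A,\qquad D:=1+\gamma d,\qquad L:=\log(eD).
\]
For a state $x>0$ we write $y:=v\odot x$. The weighted GN map of \cite{gn} is $\N(x):=y\oslash By$.

\begin{definition}
For $1/2<p\le1$, the \textbf{Power Graph Normalization (PGN)} map is $\G(x):=\N(x)^p$.
With $s:=2p-1$, the \textbf{value} and the \textbf{mass} of $x$ are
\[
R(x):=\sum_i w_i\,\N(x)_i,\qquad M(x):=\sum_i w_i\,\N(x)_i^{\,s}.
\]
\end{definition}

Activations after normalization were proposed in \cite{gn20}.
Those are convex or sigmoidal and speed up binarization. Ours is concave and delays it.
PGN has the following properties.

\textbf{i) Smoothness:} $\G$ maps positive states into $(0,1]^n$, and every iterate is real-analytic in $w$ and in the initial state.

\textbf{ii) Scale Invariance:} $\G(x)$ is unchanged when $x$ is rescaled on a connected component.

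\textbf{iii) Lossless Rounding:} Every state $x$ yields an independent set of weight at least $R(x)$.
This is the weighted Caro--Wei argument (see \cite{sty}).
Give vertex $i$ an independent exponential clock of rate $y_i$, and select it if it rings before its neighbors.
This has probability at least $\N(x)_i$, with equality if $\gamma=1$.
Appendix~\ref{app:descent} gives a deterministic version.

\textbf{iv) Laplacian Jacobian:} In the coordinates $\ell=\log x$, the map $\Phi(\ell):=\log\G(e^\ell)$ has Jacobian
$J=p(I-P)$, where $P_{ij}=B_{ij}y_j/(By)_i$ is a stochastic matrix.
Define the \emph{load} $\pi:=y\odot By$.
Then $\pi_iP_{ij}=B_{ij}y_iy_j$, so $J$ is self-adjoint for the inner product weighted by $\pi$, and
\begin{equation}\label{eq:laplacian}
\sum_i\pi_if_i(Jf)_i=p\gamma\sum_{\{i,j\}\in E}y_iy_j(f_i-f_j)^2 .
\end{equation}
We denote its largest eigenvalue by $\Lambda(x)$.
At a fixed point, this is the spectral radius of the Jacobian of $\G$.

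\section{Energy Descent and Convergence to Stable States}

Like GN, PGN is a Majorization-Minimization scheme in the manner of Lee and Seung \cite{ls}.
Put $a:=s/p\in(0,1]$ and define the energy
\[
\En(x):=\frac12\,y^TBy-\frac1a\sum_iw_ix_i^a .
\]
For $p=1$ this is the energy of \cite{gn}. We prove in Appendix~\ref{app:descent}:

\begin{theorem}[Energy Descent and Mass Growth]\label{thm:descent}
Let $x>0$, $r=\N(x)$ and $\Delta=\log x-\log\G(x)$. Then
\begin{equation}\label{eq:descent}
\En(\G(x))\ \le\ -\frac{M(x)}{2s}\ \le\ \En(x)-\frac1{15}\sum_iw_ir_i^s\min(1,\Delta_i^2).
\end{equation}
Consequently $M(\G(x))\ge M(x)$. Moreover $M(\1)\ge WD^{-s}$.
\end{theorem}

For $p=1$ we have $M=R$, so one can always finish with ordinary GN without losing value.
For $p<1$ the mass can be much larger than the value.
We will compare the two at states of the following kind.

\begin{definition}
A state $x>0$ is \textbf{$\eps$-settled} if
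\[
\text{(S1) } M(x)\ge\tfrac12WD^{-s},\quad
\text{(S2) } \|\log x-\log\G(x)\|_\infty\le\tfrac13,\quad
\text{(S3) } \Lambda(x)\le1+\eps .
\]
\end{definition}

The deterministic dynamics reaches such states (proof in Appendix~\ref{app:convergence}):

\begin{theorem}[Global Convergence]\label{thm:convergence}
Let $1/2<p<1$. Every PGN sequence with $x^0>0$ converges to a positive fixed point.
For Lebesgue-almost every $x^0\in[1/2,1]^n$, the limit is $0$-settled.
\end{theorem}

To bound the time spent near saddle points, we add small perturbations, following Jin et al.\ \cite{jin}.
\textbf{Perturbed PGN}, with parameters $T,\delta,\sigma$, starts from $x=\G(\1)$ and repeats this block:
\begin{enumerate}
\item Draw $\zeta$ uniformly from $[-\sigma,\sigma]^n$. Set $z^0=x\odot e^\zeta$ and $z^{j+1}=\G(z^j)$ for $0\le j<T$.
\item If $\|\log z^{j+1}-\log z^j\|_\infty\le\delta$ for all $j<T$, return $x$. Otherwise set $x\leftarrow z^T$.
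\end{enumerate}
Running times count operations on real numbers. We prove in Appendix~\ref{app:time}:

\begin{theorem}[Polynomial Settling Time]\label{thm:time}
Let $1/2<p<1$, $0<\eps\le s$ and $0<\beta\le1/2$.
Put $K:=1+2n\,w_{\max}/w_{\min}$ and $H:=(eK)^{1/(1-p)}$.
For explicit $T,\delta,\sigma$, Perturbed PGN stops after a number of iterations polynomial in $H$, $1/\eps$ and $\log(1/\beta)$.
Its output is $\eps$-settled with probability at least $1-\beta$.
\end{theorem}

\section{Stability, Vector Colorings and the Approximation Guarantee}

We now relate stability to the semidefinite relaxation of MWIS.

\begin{definition}
A vector $t\in[0,1]^n$ is \textbf{vector-feasible} if there are vectors $b_0,\dots,b_n$ with
$\|b_0\|=1$, $\langle b_0,b_i\rangle=\|b_i\|^2=t_i$ for $i\in V$, and $\langle b_i,b_j\rangle\le0$ on edges.
For real $k\ge2$, $G$ is \textbf{vector $k$-colorable} if there are unit vectors $q_i$ with
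$\langle q_i,q_j\rangle\le-1/(k-1)$ on edges.
\end{definition}

Indicators of independent sets are vector-feasible, with $b_i=t_ib_0$.
So is every point of the Lov\'asz relaxation \cite{lovasz}.
Every $k$-colorable graph is vector $k$-colorable, by mapping the colors to a regular simplex.
In a vector $k$-colorable graph, $t=\1/k$ is vector-feasible:
take $b_0$ orthogonal to all $q_i$, and $b_i=(b_0+\sqrt{k-1}\,q_i)/k$.

The key step applies Hoffman's ratio bound, in its weighted vector form \cite{lovasz}, to the Jacobian of the dynamics.
The edge weights in that bound are supplied by the state itself (proof in Appendix~\ref{app:hoffman}):

\begin{theorem}[Stable States Bound the Relaxation]\label{thm:hoffman}
Let $x$ be $\eps$-settled, with $0<\eps<p$. Let $\pi$ be its load, $r=\N(x)$ and $u:=1-p+\eps$.
Then $\pi\le2w$, $\pi(V)\ge\frac14WD^{-s}$, and every vector-feasible $t$ satisfies
\begin{equation}\label{eq:hoffman}
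\pi^Tt\ \le\ u\,\pi(V)+\frac2u\sum_iw_ir_it_i .
\end{equation}
\end{theorem}

The last sum is at most $R(x)$.
Thus, if any independent set or vector solution carries noticeably more than a fraction $u$ of the load,
the state must already have a large value. This gives our main result (proof in Appendix~\ref{app:main}):

\begin{theorem}[PGN Attains the Semidefinite Exponent]\label{thm:main}
Let $G$ be vector $k$-colorable, $\eps=1/(4kL)$ and $p=1-1/k+2\eps$. Every $\eps$-settled state satisfies
\begin{equation}\label{eq:main}
R(x)\ \ge\ \frac{W}{75\,kL\,D^{1-2/k}} .
\end{equation}
In particular:
\begin{itemize}
\item Deterministic dynamics: for almost every $x^0\in[1/2,1]^n$, PGN converges to a state satisfying \eqref{eq:main}.
\item Polynomial time: fix $k$ and discard the vertices lighter than $W/(2n)$.
With high probability, one polynomial-time run of Perturbed PGN, followed by rounding,
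gives an independent set with at least half the weight in \eqref{eq:main}.
\end{itemize}
\end{theorem}

\begin{corollary}[Coloring without SDP]\label{cor:color}
For each fixed integer $k\ge3$, PGN and recursion on neighborhoods color every $k$-colorable graph
with $\tilde O(n^{1-3/(k+1)})$ colors in randomized polynomial time.
\end{corollary}

\textbf{The exponent is optimal.}
For all constants $k>2$ and $\eta>0$, there are vector $k$-colorable graphs of arbitrarily large maximum degree $d$
whose independent sets have size at most $n/d^{1-2/k-\eta}$ \cite{fls}.

\textbf{The transition at $p=1-1/k$ is sharp.}
Take the unweighted complete $k$-partite graph with parts of size $m$, so that $d=(k-1)m$.
The uniform fixed point $D^{-p}\1$ has $\Lambda=p\gamma km/D$, which is below $1$ whenever $p\le1-1/k$.
It is then $0$-settled, yet its value $n/D$ is less than $2$.

\textbf{The statement fails at $p=1$.}
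Delete a perfect matching from $K_{m,m}$. The two ends of a deleted edge form a maximal independent set.
For $\gamma>1$ it is a stable fixed point of GN \cite{gn}, and its weight $2$ exceeds the value of the uniform state.
The optimum is $m$.

\section{Arbitrary Graphs and Optimality Bounds}

When a settled state has small value, \eqref{eq:hoffman} says that no independent set carries much of its load.
We can then subtract part of the load from the weights and run again, as in the local-ratio method \cite{bye}.

Fix $0<c\le1/2$ and put $\eps=c/(8L)$, $p=1-c+3\eps$ and $u=c-2\eps$.
\textbf{Reweighted PGN} starts with $w'=w$ and repeats these steps while $w'(V)\ge\eps W$:
\begin{enumerate}
\item Run Perturbed PGN with weights $w'$ on the subgraph induced by $\{i:w'_i\ge\eps W/(2n)\}$.
Let $R$ be the value of its output and $\pi$ its load, extended by zero.
\item If $R\ge\eps u\,\pi(V)/2$, round the output and stop. Otherwise set $w'\leftarrow w'-\pi/4$.
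\end{enumerate}
We prove in Appendix~\ref{app:general}:

\begin{theorem}[A Heavy Set or an Upper Bound]\label{thm:general}
On any weighted graph, Reweighted PGN makes $O(DL/c)$ runs, and it takes polynomial time for fixed $c$.
With high probability, one of the following holds:
\begin{itemize}
\item It returns an independent set of weight at least $\dfrac{c^3\,W}{2048\,L^2\,D^{1-2c}}$.
\item It exits the loop, and $w^Tt<cW$ for every vector-feasible $t$.
\end{itemize}
In particular, the second case is excluded if $G$ has an independent set of weight at least $cW$.
\end{theorem}

The exponent $1-2c$ is that of SDP rounding \cite{ak,halperin}.
The graphs of \cite{fls} with $k=1/c$ show that it cannot be lowered in this dichotomy.

\section{A Guarantee for $\gamma$-Pursuit}\label{sec:pursuit}

The $\gamma$-pursuit of \cite{gn} keeps $p=1$ and increases $\gamma$ during the run.
We analyze an idealized version, which starts in the convex regime and reaches a local minimum at each stage.
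Let $\En_\gamma(y):=\frac12y^T(I+\gamma A)y-v^Ty$ on $\mathbb R^n_+$. We prove in Appendix~\ref{app:pursuit}:

\begin{theorem}[Slow $\gamma$-Pursuit]\label{thm:pursuit}
Let $G$ be vector $k$-colorable, $d\ge1$ and $\eta>0$.
Put $\gamma_j=(1+\eta)^j/d$, and let $m$ be the first index with $\gamma_m>1$.
Set $y^{-1}=v$. For $0\le j\le m$, let $y^j$ be a local minimizer of $\En_{\gamma_j}$ with
$\En_{\gamma_j}(y^j)\le\min_{\theta>0}\En_{\gamma_j}(\theta y^{j-1})$.
Then $y^m=v\odot\1_S$ for an independent set $S$, and
\[
w(S)\ \ge\ \frac W2\Big(1+\eta\big(1-\tfrac1k\big)\Big)^{-m}\ \xrightarrow[\eta\to0]{}\ \frac{W}{2\,d^{1-1/k}} .
\]
\end{theorem}

A GN run started at $y^{j-1}$ meets the energy condition by scale invariance.
That it ends at a local minimizer is an assumption here, whereas Theorem~\ref{thm:main} needs no such assumption.
Table~\ref{tab:compare} compares the guarantees.

\begin{table}[ht]
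\centering
\caption{Guarantees on unweighted vector $k$-colorable graphs, for fixed $k$, up to constants and logarithms.}
\label{tab:compare}
\begin{tabular}{lll}
\hline
\textbf{Method} & \textbf{State per vertex} & \textbf{Independent set}\\ \hline
Greedy, or GN from the uniform state & scalar & $n/d$\\
Slow $\gamma$-pursuit (Theorem~\ref{thm:pursuit}) & scalar & $n/d^{1-1/k}$\\
SDP and Gaussian rounding \cite{kms} & vector & $n/d^{1-2/k}$\\
PGN (Theorem~\ref{thm:main}) & scalar & $n/d^{1-2/k}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have shown that Graph Normalization with a concave power attains the optimal degree exponent on vector-colorable graphs.
The exponent itself is due to \cite{kms}. Our contribution is that local stability of a scalar iteration already forces it.
We do not improve the best SDP-based coloring bounds, which use further ideas and are below $n^{1/5}$ for $k=3$ \cite{kt17}.
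Our iteration bound is a polynomial of high degree, and we report no experiments.
Whether polylogarithmically many iterations suffice remains open.

\begin{thebibliography}{99}\small
\bibitem{ama} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{ak} N. Alon, N. Kahale. Approximating the independence number via the $\vartheta$-function. \emph{Math. Program.} 80, 1998.
\bibitem{arorakale} S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem{bye} R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Ann. Discrete Math.} 25, 1985.
\bibitem{blum} A. Blum. New approximation algorithms for graph coloring. \emph{J. ACM} 41, 1994.
\bibitem{bomze} I. Bomze. Evolution towards the maximum clique. \emph{J. Global Optim.} 10, 1997.
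\bibitem{annealed} I. Bomze, M. Budinich, M. Pelillo, C. Rossi. Annealed replication: a new heuristic for the maximum clique problem. \emph{Discrete Appl. Math.} 121, 2002.
\bibitem{cmrw} Z. Chen, D. Mikulincer, D. Reichman, A. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.
\bibitem{dt} E. Davies, B. Tan. Large independent sets via neighborhood block dynamics, Glauber dynamics, and local occupancy. arXiv:2611.02483.
\bibitem{fls} U. Feige, M. Langberg, G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. \emph{SIAM J. Comput.} 33, 2004.
\bibitem{gn20} L. Guigues. Concerning iterative graph normalization and maximum weight independent sets. arXiv:2012.07764.
\bibitem{gn} L. Guigues. Graph Normalization: fast binarizing dynamics for differentiable MWIS. arXiv:2605.05330.
\bibitem{halperin} E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. \emph{SIAM J. Comput.} 31, 2002.
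\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{kms} D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM} 45, 1998.
\bibitem{kt12} K. Kawarabayashi, M. Thorup. Combinatorial coloring of 3-colorable graphs. \emph{FOCS}, 2012.
\bibitem{kt17} K. Kawarabayashi, M. Thorup. Coloring 3-colorable graphs with less than $n^{1/5}$ colors. \emph{J. ACM} 64, 2017.
\bibitem{ls} D. Lee, H. Seung. Algorithms for non-negative matrix factorization. \emph{NIPS}, 2000.
\bibitem{saddle} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{lsd} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
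\bibitem{lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory} 25, 1979.
\bibitem{ms} T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem{sty} S. Sakai, M. Togasaki, K. Yamazaki. A note on greedy algorithms for the maximum weighted independent set problem. \emph{Discrete Appl. Math.} 126, 2003.
\bibitem{wigderson} A. Wigderson. Improving the performance guarantee for approximate graph coloring. \emph{J. ACM} 30, 1983.
\bibitem{yau} M. Yau, N. Karalias, E. Lu, J. Xu, S. Jegelka. Are graph neural networks optimal approximation algorithms? \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:descent} (Energy Descent and Mass Growth)}\label{app:descent}

For $z>0$ put $y'=v\odot z$. On each edge, $2y_i'y_j'\le(y_j/y_i)y_i'^2+(y_i/y_j)y_j'^2$. Summing gives
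\[
\En(z)\le F(z):=\sum_iw_i\Big(\frac{z_i^2}{2r_i}-\frac{z_i^a}{a}\Big),
\]
with equality at $z=x$. Since $pa=s$ and $1/a-1/2=1/(2s)$, every $h\in\mathbb R^n$ satisfies
\[
F(r^p\odot e^h)=-\frac{M(x)}{2s}+\sum_iw_ir_i^s\,g(h_i),\qquad
g(\tau):=\frac{e^{2\tau}-1}{2}-\frac{e^{a\tau}-1}{a}.
\]
The derivative $g'(\tau)=e^{2\tau}-e^{a\tau}$ has the sign of $\tau$, and $|g'(\tau)|\ge e^{-2}|\tau|$ for $|\tau|\le1$.
Hence $g(\tau)\ge\min(1,\tau^2)/15$.
Taking $h=0$ and $h=\Delta$ gives the two inequalities in \eqref{eq:descent}.
Applying the second one at $\G(x)$ gives $M(\G(x))\ge-2s\,\En(\G(x))\ge M(x)$.

At $x=\1$ we have $\sum_iw_i/r_i=v^TBv\le DW$.
The function $\tau\mapsto\tau^{-s}$ is convex and decreasing, so Jensen's inequality gives $M(\1)\ge WD^{-s}$. \qed

\medskip
\textbf{Deterministic rounding.}
Start with $U=V$. For $j\in U$ put $U_j=U\cap(N(j)\cup\{j\})$ and $c_j=w_jy_j/y(U_j)$.
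Initially $c(U)\ge R(x)$.
Since $\sum_{i\in U}y_i\,c(U_i)=\sum_{j\in U}w_jy_j$, some $i\in U$ has $w_i\ge c(U_i)$.
Select it, delete $U_i$ and repeat. The surviving $c_j$ can only increase,
so the selected independent set has weight at least $R(x)$.

\section{Proof of Theorem~\ref{thm:convergence} (Global Convergence)}\label{app:convergence}

We use two published results.
\begin{itemize}
\item \cite{ama}: Let $f$ be real-analytic. Suppose that a bounded sequence satisfies
$f(\ell^j)-f(\ell^{j+1})\ge\kappa\|\nabla f(\ell^j)\|\,\|\ell^{j+1}-\ell^j\|$ for some $\kappa>0$,
and that $f(\ell^{j+1})=f(\ell^j)$ implies $\ell^{j+1}=\ell^j$. Then the sequence converges.
\item \cite{saddle}: Let a $C^1$ self-map of a Euclidean space have an everywhere invertible Jacobian.
The starting points that converge to a fixed point with an eigenvalue of modulus above $1$ form a null set.
\end{itemize}

\textbf{Compactness.}
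Let $\omega(x):=\max_ix_i/\min_ix_i$, and let $K$ be as in Theorem~\ref{thm:time}. The definition of $\N$ gives
\begin{equation}\label{eq:ratio}
\frac1{K\omega(x)}\le\N(x)_i\le1 .
\end{equation}
Thus $\omega(\G(x))\le(K\omega(x))^p$. As $p<1$, $\omega$ is bounded along each orbit, and so is $\ell^j=\log x^j$.

\textbf{Convergence.}
The function $f(\ell)=\En(e^\ell)$ is analytic. In the notation of Theorem~\ref{thm:descent},
\[
\partial_if=\pi_i-w_ix_i^a=w_ir_i^s\big(e^{2\Delta_i}-e^{a\Delta_i}\big).
\]
Along a bounded orbit there are therefore constants $C,C'>0$ with
$\|\nabla f(\ell^j)\|\le C\|\ell^{j+1}-\ell^j\|$ and, by \eqref{eq:descent},
$f(\ell^j)-f(\ell^{j+1})\ge C'\|\ell^{j+1}-\ell^j\|^2$.
The first result gives convergence. The limit is a fixed point by continuity, so it satisfies (S2).

\textbf{Stability.}
Let $Z$ be the space of vectors that are constant on each connected component.
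By scale invariance, $\Phi$ induces a smooth self-map of $\mathbb R^n/Z$.
By \eqref{eq:laplacian}, $J$ is everywhere diagonalizable with kernel exactly $Z$.
The induced Jacobian is therefore invertible, and its eigenvalues are the nonzero eigenvalues of $J$.
Preimages of null subsets of $\mathbb R^n/Z$ are null.
By the second result, the limit has $\Lambda\le1$ for almost every start, which is (S3).

Finally, $x^0\in[1/2,1]^n$ implies $\N(x^0)\ge\frac12\N(\1)$. Theorem~\ref{thm:descent} then gives (S1). \qed

\section{Proof of Theorem~\ref{thm:time} (Polynomial Settling Time)}\label{app:time}

With $C$ a sufficiently large absolute constant, take
\[
T=\Big\lceil \frac C\eps\log\frac{H}{\eps\beta}\Big\rceil,\qquad
\delta=\frac1{24T^2H^2},\qquad \sigma=\frac{\delta^2}{90H^3}.
\]
Call a block \emph{quiet} if it passes the test in step 2.

\textbf{Bounds on the states.}
We have $n\le H$, $\|B\|_2\le H$ and $w_i\ge W/H$.
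If $x\in[H^{-p},1]^n$, then $x$ and its perturbations have $\omega\le eH^p$.
By \eqref{eq:ratio}, their normalized values are at least $1/(eKH^p)=1/H$.
By induction, every image under $\G$ computed by the algorithm lies in $[H^{-p},1]^n$,
and $\N\ge1/H$ at every state it visits.

\textbf{Number of blocks.}
As $x\le\1$, a perturbation raises the energy by at most
\[
\tfrac12(e^{2\sigma}-1)HW+\sigma W\le3\sigma HW=\frac{\delta^2W}{30H^2}.
\]
By \eqref{eq:descent}, no iteration raises the energy,
and a step longer than $\delta$ lowers it by at least $\delta^2W/(15H^2)$.
Each block that is not quiet thus lowers $\En(x)$ by at least $\delta^2W/(30H^2)$.
The initial energy is negative, and $\En(x)\ge-W/a\ge-W/\eps$.
So there are at most $N:=31H^2/(\eps\delta^2)$ blocks, and $O(T^5H^6/\eps)$ iterations.

\textbf{Conditions (S1) and (S2).}
The output satisfies $M(x)\ge-2s\,\En(x)\ge-2s\,\En(\G(\1))\ge M(\1)$.
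Since $P$ is stochastic, $\Phi$ is $2$-Lipschitz in the maximum norm.
With $\ell=\log x$, the first step of the quiet block gives $\|\Phi(\ell)-\ell\|_\infty\le\delta+3\sigma\le1/3$.

\textbf{Condition (S3).}
We adapt the two-trajectory argument of \cite{jin}.
Condition on a block starting at a state $x$ with $\Lambda:=\Lambda(x)>1+\eps$, and let $J$ and $\pi$ be taken at $x$.
Use the norm $\|h\|^2:=\sum_i\pi_ih_i^2/\pi(V)$, in which $\|J\|=\Lambda$.
From $\pi_i=w_ix_i^2/\N(x)_i$ we get $\pi_i\ge W/H^3$ and $\pi(V)\le HW$. Hence
\[
\|h\|\le\|h\|_\infty\le H^2\|h\| .
\]
A quiet trajectory stays in the cube of radius $\rho:=2T\delta$ around $\log x$.
On this cube, each entry of $P$ is within a factor $e^{2\rho}$ of its value at $x$.
So the Jacobian differs from $J$ by at most $4\rho$ as an operator in the maximum norm,
and by at most $4\rho H^2=1/(3T)$ in our norm.

Let $\xi$ be an eigenvector of $J$ for $\Lambda$.
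Suppose that two perturbations differ by a multiple $h_0$ of $\xi$ and that both give quiet blocks.
Integrating the Jacobian along segments shows that the difference $h_j$ of the two logarithmic trajectories obeys
$h_{j+1}=(J+E_j)h_j$, with $\|E_j\|\le1/(3T)$. Expanding the product gives
\[
\|h_T-J^Th_0\|\le\Big(\big(\Lambda+\tfrac1{3T}\big)^T-\Lambda^T\Big)\|h_0\|\le\tfrac12\Lambda^T\|h_0\|,
\]
where $J^T$ is the $T$-th power. Since $\|J^Th_0\|=\Lambda^T\|h_0\|$ and $\|h_T\|\le2\rho\le1$, we obtain
$\|h_0\|_2\le2\sqrt nH^2(1+\eps)^{-T}$.

This bounds the length of the set of quiet perturbations on each line parallel to $\xi$.
The Euclidean projection of $[-\sigma,\sigma]^n$ onto $\xi^\perp$ has volume
$(2\sigma)^{n-1}\|\xi\|_1/\|\xi\|_2\le\sqrt n(2\sigma)^{n-1}$.
By Fubini's theorem, the block is quiet with probability at most $nH^2(1+\eps)^{-T}/\sigma$.
Summing over at most $N$ blocks, (S3) fails with probability
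$O(T^8H^{16}/\eps)\,(1+\eps)^{-T}$. This is at most $\beta$ when $C$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:hoffman} (Stable States Bound the Relaxation)}\label{app:hoffman}

By (S2) and $e^{2/3}<2$, we have $\frac12r_i^{2p}\le x_i^2\le2r_i^{2p}$.
Since $\pi_i=w_ix_i^2/r_i$, $r_i\le1$ and $2p\ge1$, it follows that
\[
\tfrac12w_ir_i^s\le\pi_i\le2w_i,\qquad y_i^2\le2w_ir_i .
\]
With (S1), this gives $\pi(V)\ge\frac14WD^{-s}$.

By (S3), $(1-u)\Lambda(x)\le(p-\eps)(1+\eps)\le p$.
Applying \eqref{eq:laplacian} to each coordinate, any vectors $f_1,\dots,f_n$ satisfy
\[
(1-u)\,\gamma\sum_{\{i,j\}\in E}y_iy_j\|f_i-f_j\|^2\le\sum_i\pi_i\|f_i\|^2 .
\]
Take $f_i=b_i-ub_0$, where the $b_i$ witness the feasibility of $t$.
Then $\|f_i\|^2=(1-2u)t_i+u^2$, and $\|f_i-f_j\|^2\ge t_i+t_j$ on edges.
Using $\gamma\sum_{j\in N(i)}y_iy_j=\pi_i-y_i^2$, we get
\[
(1-u)\sum_i(\pi_i-y_i^2)\,t_i\le(1-2u)\,\pi^Tt+u^2\pi(V).
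\]
This rearranges to $u\,\pi^Tt\le u^2\pi(V)+(1-u)\sum_iy_i^2t_i$.
Dividing by $u$ and using $y_i^2\le2w_ir_i$ proves \eqref{eq:hoffman}. \qed

\section{Proof of Theorem~\ref{thm:main} (Semidefinite Exponent)}\label{app:main}

Here $u=1/k-\eps\ge3/(4k)$ and $s=1-2/k+4\eps$. Taking $t=\1/k$ in \eqref{eq:hoffman} gives
\[
\eps\,\pi(V)\le\frac{2}{uk}R(x)\le\frac83R(x).
\]
Since $D^{-4\eps}\ge e^{-1/k}\ge e^{-1/2}$, we conclude that
\[
R(x)\ge\frac{3\eps}{32}WD^{-s}\ge\frac{3e^{-1/2}}{128}\cdot\frac{W}{kL\,D^{1-2/k}}\ge\frac{W}{75\,kL\,D^{1-2/k}} .
\]
The first item follows from Theorem~\ref{thm:convergence}.
For the second, the remaining subgraph is vector $k$-colorable, has weight at least $W/2$, and has $w_{\max}/w_{\min}\le2n$.
As $1-p\ge1/(2k)$, we have $H=(2n)^{O(k)}$. Also $\eps\le s$, so Theorem~\ref{thm:time} applies. \qed

\medskip
\textbf{Proof of Corollary~\ref{cor:color}.}
We use Wigderson's recursion \cite{wigderson} as in \cite{kms}.
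We show by induction on $k\ge2$ how to find an independent set of size $\tilde\Omega(n^{3/(k+1)})$.
For $k=2$, take the larger side of a bipartition.
For $k\ge3$, if some vertex has degree at least $n^{k/(k+1)}$, recurse in its neighborhood, which is $(k-1)$-colorable.
Otherwise apply Theorem~\ref{thm:main} with $d=n^{k/(k+1)}$. Both cases give the claimed size.
Removing such sets halves the number of vertices after $\tilde O(n^{1-3/(k+1)})$ colors,
and the sum over the successive halvings is geometric. \qed

\section{Proof of Theorem~\ref{thm:general} (A Heavy Set or an Upper Bound)}\label{app:general}

In each run, the active subgraph has weight at least $\eps W/2$ and weight ratio at most $2n/\eps$.
Also $1-p\ge5c/8$ and $s=1-2c+6\eps\ge\eps$.
By Theorem~\ref{thm:time}, each run takes polynomial time for fixed $c$.

Its output always satisfies (S1) and (S2) (Appendix~\ref{app:time}).
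These alone give $\pi\le2w'$ and $\pi(V)\ge\eps WD^{-s}/8$ (Appendix~\ref{app:hoffman}).
So $w'$ stays positive, and each subtraction removes weight at least $\eps W/(32D)$.
There are therefore $O(D/\eps)=O(DL/c)$ runs.
Choose $\beta$ so small that, with high probability, all outputs are $\eps$-settled.

Suppose that a set is returned. Since $w\ge w'$, $u\ge3c/4$ and $D^{-6\eps}\ge e^{-3/8}\ge2/3$, its weight is at least
\[
\frac{\eps u}2\cdot\frac{\eps WD^{-s}}8\ge\frac{c\,\eps^2}{32}\,WD^{2c-1}=\frac{c^3\,W}{2048\,L^2\,D^{1-2c}} .
\]
Suppose instead that the loop ends, and let $t$ be vector-feasible.
Its restriction to an induced subgraph is vector-feasible too.
Every run had $2R/u<\eps\,\pi(V)$, so \eqref{eq:hoffman} gives $\pi^Tt\le(c-\eps)\pi(V)$.
Now $w=w'+\frac14\sum\pi$, with the sum taken over all runs, and $w'(V)<\eps W$.
Hence $w^Tt<\eps W+(c-\eps)W=cW$. \qed

\section{Proof of Theorem~\ref{thm:pursuit} (Slow $\gamma$-Pursuit)}\label{app:pursuit}

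Write $B_j=I+\gamma_jA$, $y=y^j$ and $\mu_j=v^Ty$.
The first-order conditions give $\mu_j=y^TB_jy=-2\En_{\gamma_j}(y)$.
The second-order conditions say that $B_j$ is positive semidefinite on the support of $y$.
Test this on the vectors $y_iq_i$, where $q$ is a vector $k$-coloring:
\[
0\le\|y\|_2^2-\frac{\gamma_j\,y^TAy}{k-1},\qquad\text{hence}\qquad
\gamma_j\,y^TAy\le\Big(1-\frac1k\Big)\mu_j .
\]
The minimum of $\En_{\gamma_{j+1}}$ on the ray through $y$ is $-\mu_j^2/(2y^TB_{j+1}y)$. Therefore
\[
\mu_{j+1}\ge\frac{\mu_j^2}{\mu_j+\eta\,\gamma_j\,y^TAy}\ge\frac{\mu_j}{1+\eta(1-1/k)} .
\]
In the same way, $\mu_0\ge W^2/(v^TB_0v)\ge W/2$.
Since $\gamma_m>1$, an edge in the support $S$ of $y^m$ would give a negative $2\times2$ principal minor of $B_m$.
So $S$ is independent. The first-order conditions give $y^m=v\odot\1_S$, and $\mu_m=w(S)$.
Finally $m\log(1+\eta)\to\log d$ as $\eta\to0$, which gives the limit. \qed

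\end{document}
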